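# Model checking for semiparametric accelerated failure time models with an arbitrary error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Bae, Yan and Kang check the semiparametric accelerated failure time (AFT) model with a cumulative sum of martingale residuals indexed by time and covariates. Their Gaussian limit assumes bounded covariates, a bounded censoring density and a twice differentiable cumulative hazard. We first determine when such a limit holds. For square-integrable covariates and arbitrary conditionally independent censoring, it suffices that the error law $F$ has a uniformly continuous density $f$ with $\int f^2/(1-F)<\infty$. For estimators with a nondegenerate root-$n$ limit, this condition is also necessary, already without censoring. We then remove the condition by changing the estimator. With bounded covariates and a multiscale minimum distance fit, the process on a fixed time window is asymptotically Gaussian, modulo $p$ directions computed from the data, whether $F$ is smooth, singular or discrete. The resulting test has asymptotically exact level without any smoothness assumption and retains power at the $n^{-1/2}$ scale. For continuous failure times, it is consistent against every misspecification that is visible in the observed data.

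**Keywords:** Goodness-of-fit, Martingale residuals, Minimum distance, Rank-based estimation, Survival analysis

## 1 Introduction

The semiparametric AFT model is a linear regression for the logarithm of a censored failure time. Its appeal is that the error distribution is left unspecified. The regression coefficients are usually estimated by rank methods (Tsiatis 1990; Ying 1993). A common choice is the monotone Gehan equation (Fygenson and Ritov 1994) or its induced smoothed version (Brown and Wang 2007; Johnson and Strawderman 2009).

Cumulative sums of martingale residuals were introduced for checking the Cox model by Lin, Wei and Ying (1993). Novák (2013) adapted them to the AFT model, building on Lin, Wei and Ying (1998). Choi et al. (2023) let both time and covariates vary. Their Theorem 1 states that the resulting process has a Gaussian limit and detects any misspecification. Bae et al. (2025) added a faster resampling scheme based on the influence function of this process.

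This theory leaves three questions open. First, the conditions of Choi et al. (2023) require bounded covariates and a bounded censoring density. They therefore exclude normal covariates, and they exclude a two-arm trial with a fixed end of follow-up. The whole-line linearization of Ying (1993) makes both assumptions too, and also requires finite Fisher information. Ding and Nan (2015) allow unbounded covariates for the Gehan estimator, but do not study the residual process.

Second, the error law is assumed smooth, although smoothness is no part of the hypothesis being tested. Even without censoring, the classical theory of residual empirical processes assumes a uniformly continuous density (Koul 2002). It is natural to ask how much smoothness is needed and whether a test can do without it.

Third, censoring hides some misspecifications, so the consistency claim needs an exact formulation.

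We address all three questions. Theorem 1 gives a necessary and sufficient condition on the error law for the Gaussian limit to hold under all censoring mechanisms. Theorem 2 shows that a different estimator gives a usable Gaussian limit with no smoothness at all. Theorems 3 and 4 give the level and power of the resulting tests. We know of no earlier test based on this process that has asymptotically exact level and root-$n$ power when neither the error law nor the censoring law is assumed smooth.

Several ingredients are borrowed. Weighted scans over intervals appear in Dümbgen and Spokoiny (2001) and Račkauskas and Suquet (2004). Measuring the distance of a process from a tangent space goes back to Pollard (1980), and perturbing an objective function to Jin, Ying and Wei (2001). It is classical that singularities of a known density speed up location estimation (Ibragimov and Has'minskii 1981). The main new step is a dichotomy, Lemma 5: either the error density is continuous, or our estimator has no first-order effect on the process.

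Section 2 sets up the model and the estimators. Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2 Semiparametric AFT model and estimation

We observe $n$ independent copies $O_i$ of $O=(X,\Delta,Z)$, whose law is $P$. Here $X=T\wedge C$, $\Delta=I(T\le C)$ and $Z\in\mathbb R^p$. The AFT model is
$$\log T=-Z^\top\beta_0+\epsilon,\qquad \epsilon\text{ independent of }(C,Z).\tag{2.1}$$
The censoring time $C\in(0,\infty]$ may depend on $Z$ in any way and may have atoms.

Let $F$ be the distribution function of $\epsilon$, and put $S=1-F$ and $\tau_F=\sup\{t:S(t)>0\}$. Define
$$e(b)=\log X+Z^\top b,\qquad \zeta=\log C+Z^\top\beta_0,\qquad G(s)=P(\zeta\ge s).$$
Under (2.1), $e:=e(\beta_0)=\epsilon\wedge\zeta$. We use the following identification condition.

**C1.** $P(\Delta=1)>0$, and the law of $Z$ given $\Delta=1$ is not carried by an affine hyperplane.

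The Gehan estimator minimizes the convex function
$$\mathcal L_n(b)=n^{-2}\sum_{i,j}\Delta_i\{e_j(b)-e_i(b)\}_+ .$$
The induced smoothed estimator minimizes $E_\xi\mathcal L_n(b+n^{-1/2}\xi)$, where $\xi\sim N(0,I_p)$. We call both *Gehan estimators*. An estimator is *asymptotically linear* if
$$\sqrt n(\hat\beta-\beta_0)=n^{-1/2}\sum_i\ell(O_i)+o_p(1),\qquad E\ell=0,\quad E|\ell|^2<\infty .$$

## 3 Model-checking procedures

### 3.1 Multi-parameter stochastic process

For $z\in(-\infty,\infty]^p$ and an interval $J$, put
$$y(s;b)=P\{e(b)\ge s\},\quad \mu(s,z;b)=P\{Z\le z\mid e(b)\ge s\},\quad N(J;b)=P\{\Delta=1,\ e(b)\in J\}.$$
Let $y_n,\mu_n,N_n$ be their empirical versions. The cumulative sum of martingale residuals can be written as
$$W_n(J,z;b)=n^{-1/2}\sum_i\Delta_iI\{e_i(b)\in J\}\,\{I(Z_i\le z)-\mu_n(e_i(b),z;b)\}.$$
Its population counterpart is
$$w(J,z;b)=E\big[\Delta I\{e(b)\in J\}\{I(Z\le z)-\mu(e(b),z;b)\}\big].$$
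We write $t$ in place of $J=(-\infty,t]$, and $W_n(b)$, $w(b)$ for the resulting functions of $(t,z)$. The supremum norm over all $t\le\infty$ and all $z$ is $\|\cdot\|$. The supremum norm over $t\le\tau$ and all $z$ is $\|\cdot\|_\tau$.

Under (2.1), $w(\beta_0)=0$. Let $M$ be the counting process martingale of $(e,\Delta)$, and define
$$\mu_0(s,z)=P(Z\le z\mid\zeta\ge s),\qquad \psi_{t,z}=\int_{(-\infty,t]}\{I(Z\le z)-\mu_0(s,z)\}\,dM(s).$$
Let $W_\infty$ be the zero-mean Gaussian process with covariance
$$E\psi_{t,z}\psi_{t',z'}=\int_{(-\infty,t\wedge t']}\operatorname{Cov}\{I(Z\le z),I(Z\le z')\mid\zeta\ge s\}\,G(s)\frac{S(s)}{S(s-)}\,dF(s).\tag{3.1}$$

Let $\mathcal F$ be the class of error laws that have a uniformly continuous density $f$ on $\mathbb R$ and satisfy
$$\int q<\infty,\qquad\text{where } q=(f^2/S)\,I(S>0).$$
For such laws define
$$\kappa(t)=f(t)+\int_{-\infty}^tq,\qquad D(t,z)=-E\Big[Z\int_{-\infty}^{t\wedge\zeta}\{I(Z\le z)-\mu_0(s,z)\}\,d\kappa(s)\Big].\tag{3.2}$$
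The inner integral is defined by parts, since its integrand has bounded variation and $\kappa$ is continuous. Thus no derivative of $f$ is involved.

Call $\tau\in\mathbb R$ *admissible* if the following hold:

- $F$ gives positive mass to two disjoint subintervals of $(-\infty,\tau]$;
- $P(e>\tau)>0$, and the law of $Z$ given $e>\tau$ is not carried by an affine hyperplane.

**Theorem 1.** *Assume (2.1), C1 and $E|Z|^2<\infty$.*

*(a) Let $F\in\mathcal F$. If $\sqrt n(\hat\beta-\beta_0)=O_p(1)$, then*
$$\|W_n(\hat\beta)-W_n(\beta_0)-D^\top\sqrt n(\hat\beta-\beta_0)\|=o_p(1).\tag{3.3}$$
*If $\hat\beta$ is asymptotically linear, then $W_n(\hat\beta)$ converges weakly in $\|\cdot\|$ to a tight zero-mean Gaussian process with the covariance of $\psi_{t,z}+D(t,z)^\top\ell$. Both Gehan estimators are asymptotically linear.*

*(b) Conversely, let $F$ be arbitrary and $Z$ bounded. Suppose that $\sqrt n(\hat\beta-\beta_0)$ converges in law to a limit that is not almost surely zero, and that $W_n(\hat\beta)$ is asymptotically tight in $\|\cdot\|$. Then $F$ has a uniformly continuous density on $(-\infty,\tau]$ for every admissible $\tau$. If there is no censoring, then $F\in\mathcal F$.*

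*Proof.* See Appendix A.4.

Part (a) includes $t=\infty$, which is where the link function and functional form tests of Choi et al. (2023) are evaluated. The proof also gives (3.3) in $\|\cdot\|_\tau$ whenever $P(e>\tau)>0$ and $F$ has a uniformly continuous density on $(-\infty,\tau']$ for some $\tau'>\tau$.

To compare with the earlier condition, suppose that the cumulative hazard $\Lambda$ of $\epsilon$ satisfies $|\Lambda''|\le c$. Then its hazard satisfies $\lambda^2\le2c\Lambda$. Hence $f'$ is bounded and $\int q=E\lambda(\epsilon)<\infty$, so $F\in\mathcal F$. If the bound is instead imposed on the cumulative hazard of $\exp(\epsilon)$, the windowed version applies.

The class $\mathcal F$ also contains the triangular law, whose Fisher information is infinite, and laws with nowhere differentiable densities. It excludes uniform and exponential errors. For these, part (b) shows that the process fitted by least squares to uncensored data has no tight limit.

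### 3.2 Arbitrary error distributions

By Theorem 1(b), going beyond $\mathcal F$ requires a different kind of estimator. Define
$$H_n(b)=\max_{z}\ \max_{J:\,N_n(J;b)>0}\frac{|W_n(J,z;b)|}{N_n(J;b)^{1/8}},\qquad \tilde\beta\in\operatorname*{arg\,min}_{b\in\mathbb R^p}H_n(b),$$
with $H_n=0$ if no failure is observed. The minimum is attained, because $H_n$ depends on $b$ only through the ordering of the residuals. With $\iota_1,\dots,\iota_p$ the coordinate vectors, define $\hat D=(\hat D_1,\dots,\hat D_p)^\top$ by
$$\hat D_j=n^{-1/4}\{W_n(\tilde\beta+n^{-1/4}\iota_j)-W_n(\tilde\beta)\}.$$

**Theorem 2.** *Assume (2.1), let $Z$ be bounded, and let $\tau$ be admissible. No other condition is placed on the error or censoring laws. Then $H_n(\tilde\beta)=O_p(1)$, and there are random vectors $\theta_n=O_p(1)$ such that*
$$\|W_n(\tilde\beta)-\theta_n^\top\hat D-W_n(\beta_0)\|_\tau=o_p(1).$$
*Hence $W_n(\tilde\beta)-\theta_n^\top\hat D$ converges weakly to $W_\infty$ in $\|\cdot\|_\tau$. If $F$ does not have a uniformly continuous density on $(-\infty,\tau]$, one may take $\theta_n=0$.*

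*Proof.* See Appendix A.5.

When $F$ is smooth, $\hat D$ estimates the directions in which estimation moves the process. When $F$ is rough, $\hat D$ need not converge, but there is then no estimation effect to remove. The test below does not need to know which case holds.

### 3.3 Test procedures

Let $\phi_1,\dots,\phi_n$ be i.i.d. bounded positive weights with mean and variance one, independent of the data. A superscript $\phi$ means that subject $i$ receives weight $\phi_i$ in every sum. In particular, the terms of $\mathcal L_n^\phi$ have weights $\phi_i\phi_j$. Fix $K$ and $\alpha\in(0,1)$ such that $\alpha(K+1)$ is an integer.

Each test computes a statistic $V_0$ and, from $K$ independent sets of weights, statistics $V_1,\dots,V_K$. Its p-value is
$$\frac{1+\#\{1\le l\le K:V_l\ge V_0\}}{K+1}.$$

**Test I.** Let $\hat\beta$ be either Gehan estimator.

1. Compute $V_0=\|W_n(\hat\beta)\|$.
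2. Compute each $V_l$ as $\|W_n^\phi(\hat\beta^\phi)-W_n(\hat\beta)\|$.
3. Reject if the p-value is at most $\alpha$ or if $V_0>\log n$.

**Test II.** Put $\hat\Phi(x)=\min_{|\theta|\le\log n}\|x-\theta^\top\hat D\|_\tau$.

1. Compute $V_0=\hat\Phi\{W_n(\tilde\beta)\}$.
2. Compute each $V_l$ as $\hat\Phi\{W_n^\phi(\tilde\beta)-W_n(\tilde\beta)\}$, without refitting.
3. Reject if the p-value is at most $\alpha$ or if $H_n(\tilde\beta)>\log n$.

**Theorem 3.** *(a) Under the conditions of Theorem 1(a), the rejection probability of Test I tends to $\alpha$.*

*(b) Under the conditions of Theorem 2, the rejection probability of Test II tends to $\alpha$.*

*(c) Let $P$ satisfy the conditions of Theorem 2. For bounded $k$ with $Ek(O)=0$, put $\gamma_k(t,z)=E\{k(O)\psi_{t,z}\}$. Every subsequence has a further subsequence, and an associated linear space $E_0$ of dimension at most $p$, with the following property. If $\gamma_k\notin E_0$, the lower limit of the power of Test II against $(1+ak/\sqrt n)\,dP$ tends to one as $a\to\infty$. If $F\in\mathcal F$, no subsequence is needed and $E_0$ is spanned by the components of $D$. All functions here are restricted to $t\le\tau$.*

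*Proof.* See Appendix A.6.

No test can detect a change in the law of $T$ beyond the end of follow-up. We therefore call $P$ *compatible* if it is the law of $(X,\Delta,Z)$ under some model of the form (2.1), with $\epsilon$ allowed to have mass at $+\infty$. For any $P$, put $\varrho(P)=\inf_b\|w(b)\|$.

**Theorem 4.** *The power of each test tends to one uniformly over all $P$ with $\varrho(P)\ge2n^{-1/2}\log n$. Suppose that C1 holds, $E|Z|<\infty$, and $P\{\Delta=1,e(b)=t\}=0$ for all $b$ and $t$. Then $\varrho(P)=0$ if and only if $P$ is compatible. In particular, both tests are consistent against every such $P$ that is not compatible.*

*Proof.* See Appendix A.7.

## 4 Conclusion

With an ordinary root-$n$ estimator, the cumulative martingale residual process has a tight Gaussian limit under all censoring mechanisms exactly when $F\in\mathcal F$. This restriction comes from the estimator. A multiscale fit yields a test of asymptotically exact level with no smoothness assumption on the error or censoring laws.

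The results have several limits. The level statements are pointwise in $P$. Test II assumes bounded covariates, and its root-$n$ power is confined to the window $t\le\tau$, although its consistency is not. Computing $\tilde\beta$ is a nonconvex problem, and we have not studied finite-sample performance. The pointwise standardized statistics of Choi et al. (2023) are not covered.

## Appendix

Weak convergence is understood as in van der Vaart and Wellner (1996). The symbol $\lesssim$ hides a constant that does not depend on $n$ or on the arguments being varied. We write $\pi=I(Z\le z)$, and subscripts 1 and 2 denote independent subjects. Under (2.1), we put $w_h=w(\beta_0+h)$ and $U=Z^\top h$.

Three elementary facts are used repeatedly. First, for events $A,B$ with $P(A)>0$,
$$|E(\pi\mid A)-E(\pi\mid B)|\le\min\{1,P(A\triangle B)/P(A)\},\tag{A.1}$$
where conditioning on a null event gives zero. Indeed, the difference equals $E[\{\pi-E(\pi\mid B)\}(I_A-I_B)]/P(A)$. It follows that the variation of $\mu(\cdot,z;b)$ on $[s,t]$ is at most $\log\{y(s;b)/y(t;b)\}$.

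Second, integration by parts gives
$$\Big|\int_Jg\,d\nu\Big|\le\big(\sup_J|g|+\operatorname{var}_Jg\big)\sup_{J'\subset J}|\nu(J')|,\tag{A.2}$$
where $J'$ ranges over intervals. Here $\nu$ is either a finite signed measure or the increment of a continuous function with limits at the ends of $J$.

Third, if $y_V(s)=P(V\ge s)$ for an extended real random variable $V$, then
$$P\{y_V(V)\le x\}\le x.\tag{A.3}$$

### A.1 The stochastic part

Let $Q_n=n^{-1}\sum_i\phi_i\delta_{O_i}$ and $\mathbb G_n=\sqrt n(Q_n-P)$. The weights are either all equal to one or as in Section 3.3, so the proofs in this subsection cover both $W_n$ and $W_n^\phi$. Put $\eta=n^{-3/5}$.

**Lemma 1.** *Let $P$ be arbitrary.*

*(a) Uniformly in $P$,*
$$\sup_{J,z,b}\frac{|W_n(J,z;b)-\sqrt n\,w(J,z;b)|}{\{N(J;b)\vee\eta\}^{1/8}}=O_p(1).$$
*With probability tending to one, $N_n(J;b)\vee\eta$ and $N(J;b)\vee\eta$ are within a factor two of each other for all $J,b$.*

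*(b) Fix $\tau$ and $\rho>0$. Uniformly over $t\le\tau$, $z$, and $b$ with $y(\tau;b)\ge\rho$,*
$$W_n(t,z;b)-\sqrt n\,w(t,z;b)=\mathbb G_n\psi_{t,z,b}+o_p(1),$$
*where*
$$\psi_{t,z,b}=\Delta I\{e(b)\le t\}\{\pi-\mu(e(b),z;b)\}-\int_{(-\infty,t\wedge e(b)]}\{\pi-\mu(s,z;b)\}\frac{N(ds;b)}{y(s;b)}.$$

*Proof.* (a) Let $\mathcal A$ consist of the sets $\{e(b)\in J,Z\le z\}$ and their intersections with $\{\Delta=1\}$. This is a pointwise measurable VC class. The maximal inequality for bounded VC-type classes (Chernozhukov et al. 2014, Corollary 5.1) gives, for $\eta\le x\le1$,
$$E\sup_{A\in\mathcal A,\,PA\le x}|\mathbb G_nA|\lesssim\sqrt{x\log(3/x)}+n^{-1/2}\log(3/x)\lesssim x^{1/3}.$$
The constants do not depend on $P$. Summing over dyadic $x$ shows that
$$R_n=\sup_{A\in\mathcal A}\frac{|\mathbb G_nA|}{(PA\vee\eta)^{1/4}}$$
satisfies $ER_n\lesssim1$. We work on the event $R_n\le n^{1/20}/2$. On it, $|Q_nA-PA|\le(PA\vee\eta)/2$ for all $A\in\mathcal A$, which proves the factor-two statement.

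Suppress $z$ and $b$ from the notation. We have
$$W_n(J)-\sqrt n\,w(J)=\mathbb G_n[\Delta\pi I\{e(b)\in J\}]-\int_J\mu\,\sqrt n\,d(N_n-N)-\int_J\alpha_n\,dN_n,\tag{A.4}$$
where
$$\alpha_n(s)=\sqrt n(\mu_n-\mu)(s)=\frac{\mathbb G_n[\{\pi-\mu(s)\}I\{e(b)\ge s\}]}{y_n(s)}.$$

Let $j_n$ be the largest integer with $2^{-j_n}\ge\eta$. For $0\le j<j_n$, put
$$J_j=J\cap\{s:2^{-j-1}<y(s)\le2^{-j}\},\qquad m_j=\{N(J)\vee\eta\}\wedge2^{-j}.$$
By (A.3), $N(J_j)\le m_j$, so $N_n(J_j)\le2m_j$. On $J_j$, the variation of $\mu$ is at most $\log2$, and $y_n\ge2^{-j-2}$. The latter gives $|\alpha_n|\lesssim R_n2^{3j/4}$.

By (A.2), each term of (A.4) for $J_j$ is therefore bounded by a constant times
$$R_nm_j^{1/4}\le R_n\{N(J)\vee\eta\}^{1/8}2^{-j/8}.$$
These bounds are summable in $j$. The rest of $J$ has $N$-mass at most $2\eta$ and $N_n$-mass at most $3\eta$. It contributes at most $5\sqrt n\,\eta\le5\eta^{1/8}$. This proves (a).

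(b) Let $\bar\alpha_n$ be $\alpha_n$ with $y$ in the denominator. Then $\alpha_n-\bar\alpha_n=O_p(n^{-1/2})$ uniformly. Partition $(-\infty,\tau]$ into at most $n^{1/4}+1$ intervals on each of which $y$ varies by at most $n^{-1/4}$. By the definition of $R_n$ and (A.1), the oscillation of $\bar\alpha_n$ on these intervals is $O_p(n^{-1/16})$, uniformly. Approximating $\bar\alpha_n$ by a step function gives
$$\int_{(-\infty,t]}\bar\alpha_n\,d(N_n-N)=O_p(n^{-1/16})+O_p(n^{1/4}n^{-1/2}).$$
Hence the last integral in (A.4) may be replaced by $\int\bar\alpha_n\,dN$, which is the assertion. ∎

**Lemma 2.** *Assume (2.1) and $P(e>\tau)>0$.*

*(a) The process $W_n(\beta_0)$ and the $K$ differences $W_n^\phi(\beta_0)-W_n(\beta_0)$ converge jointly in $\|\cdot\|_\tau$ to independent tight copies of $W_\infty$.*

*(b) If $F$ is continuous on $(-\infty,\tau']$ for some $\tau'>\tau$, then for every $\delta_n\to0$,*
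$$\sup_{|h|\le\delta_n}\|W_n(\beta_0+h)-W_n(\beta_0)-\sqrt n\,w_h\|_\tau=o_p(1).$$
*The same holds for $W_n^\phi$.*

*(c) If $F$ is continuous, then (a) and (b) hold in $\|\cdot\|$, and $W_n(t,z;\beta_0)=\mathbb G_n\psi_{t,z}+o_p(1)$ for every $(t,z)$.*

*Proof.* For $b$ near $\beta_0$, we have $y(\tau;b)\ge P(e>\tau)/2$. Each $\psi_{t,z,b}$ with $t\le\tau$ is then a sum of four terms. Each term is a function of $e(b)$ with uniformly bounded supremum and variation, multiplied by $1$, $\Delta$, $\pi$ or $\Delta\pi$. These functions lie in a fixed multiple of the closed symmetric convex hull of the indicators of $\mathcal A$. They therefore form a Donsker class, also after multiplication by $\phi$ (van der Vaart and Wellner 1996, Theorems 2.10.2 and 2.10.3).

Now $\psi_{t,z,\beta_0}=\psi_{t,z}$. The constant $1$ and the centered weights from the $K$ replications are orthonormal. Thus Lemma 1(b) gives (a).

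For (b), asymptotic equicontinuity and boundedness reduce the claim to
$$\sup_{t\le\tau,z}E|\psi_{t,z,\beta_0+h}-\psi_{t,z}|\to0\qquad(h\to0).$$
Continuity of $F$ gives $\sup_{t\le\tau}P(|\epsilon-t|\le|U|)\to0$. On $\{\Delta_1=1,\epsilon_1\le\tau\}$, (A.1) gives
$$|\mu(\epsilon_1+U_1,z;\beta_0+h)-\mu(\epsilon_1,z;\beta_0)|\le\frac{P_2(|e_2-\epsilon_1|\le|U_1|+|U_2|)}{y(\tau;\beta_0)},$$
where $P_2$ integrates over subject 2. The right side tends to zero almost surely, because on this event $\epsilon_1$ almost surely avoids the atoms of $e_2$. This handles the first term of $\psi$.

In the second term, (A.2) allows us to replace $N(\cdot;\beta_0+h)$ by $N(\cdot;\beta_0)$ with a uniformly vanishing error. The integrand, including the at-risk indicator, then converges boundedly and uniformly in $z$ at all but countably many $s$. Since $N(\cdot;\beta_0)$ has no atoms in $(-\infty,\tau]$, (b) follows.

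For (c), let $\tau$ increase to the right endpoint of the law of $e$. Then
$$\lim_\tau\ \limsup_{h\to0}N((\tau,\infty);\beta_0+h)=0.$$
By Lemma 1(a), the increments of $W_n-\sqrt n\,w$ beyond $\tau$ are uniformly negligible. Also $E(\psi_{t,z}-\psi_{t\wedge\tau,z})^2\le N((\tau,\infty);\beta_0)$ by (3.1). The claims follow by approximation. ∎

### A.2 The drift for a continuous density

**Lemma 3.** *Assume (2.1) and $E|Z|^2<\infty$.*

*(a) If $F$ has a uniformly continuous density on $(-\infty,\tau+\delta]$, where $\delta>0$ and $S(\tau+\delta)>0$, then $\|w_h-h^\top D\|_\tau=o(|h|)$. Here $D$ is given by (3.2) for $t\le\tau$.*

*(b) If $F\in\mathcal F$, then $\|w_h-h^\top D\|=o(|h|)$.*

*Proof.* Write $\lambda=f/S$. Let $\varpi$ be the modulus of continuity of $f$ on the relevant range. It is bounded, because a uniformly continuous density is bounded and vanishes at infinity.

(a) First replace $U$ by $UI(|U|\le\delta)$ in the residual $e+U$. This alters the residual with probability $d\lesssim|h|^2$. By (A.1) and (A.3), it changes $w_h$ by at most
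$$2d+\int_0^1\min(1,d/x)\,dx=o(|h|).$$
From now on $U$ denotes the truncated shift. Let $\mu_U(s)=E(\pi\mid e+U\ge s)$ and $G_U(s)=P(\zeta+U\ge s)$. For $t\le\tau$, put
$$g_U(s)=\{\pi-\mu_U(s)\}\,I\{s\le t\wedge(\zeta+U)\}.$$

For $s\le\tau$, we have $P(e+U\ge s)\ge S(\tau+\delta)G_U(s)$. Hence the supremum plus the variation of $g_U$ is at most
$$\Xi_U=2-\log S(\tau+\delta)-\log G_U(\zeta+U).$$
By (A.3), $E\Xi_U^2\lesssim1$.

Since $E\{g_U(s)S(s-U)\}=0$ for each $s$,
$$w_h(t,z)=E\int g_U(s)\{f(s-U)-\lambda(s)S(s-U)\}\,ds=E\int g_U\,dR_U,$$
where
$$R_U(s)=F(s-U)-F(s)+\int_{-\infty}^s\lambda(x)\{F(x-U)-F(x)\}\,dx.$$
We have $\sup_{s\le\tau}|R_U(s)+U\kappa(s)|\lesssim|U|\varpi(|U|)$. By (A.2), the Cauchy–Schwarz inequality and dominated convergence,
$$w_h(t,z)=-E\Big[U\int g_U\,d\kappa\Big]+o(|h|)$$
uniformly in $t\le\tau$ and $z$.

Next, $\sup_{t,z}|\int(g_U-g_0)\,d\kappa|\to0$ in $L^2$. To see this, approximate $\kappa$ uniformly on $(-\infty,\tau]$ by a $C^1$ function $\tilde\kappa$ that vanishes near $-\infty$. By (A.2), the resulting error is at most $2(\Xi_U+\Xi_0)\sup|\kappa-\tilde\kappa|$. For $\tilde\kappa$, use bounded convergence: by (A.1), almost surely $\sup_{t,z}|g_U(s)-g_0(s)|\to0$ for all but countably many $s$.

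We may therefore replace $g_U$ by $g_0$. Undoing the truncation in the linear term costs at most $|h|E[|Z|\Xi_0I(|Z^\top h|>\delta)]=o(|h|)$. This proves (a).

(b) By (A.2) and (A.3),
$$\sup_{t>\tau,z}|D(t,z)-D(\tau,z)|\lesssim\sup_{s\ge\tau}|\kappa(s)-\kappa(\tau)|\to0\qquad(\tau\uparrow\tau_F).$$
In view of (a), it remains to show that
$$\lim_{\tau\uparrow\tau_F}\ \limsup_{h\to0}\ |h|^{-1}\sup_{t>\tau,z}|w_h((\tau,t],z)|=0.\tag{A.5}$$

Put $f_\tau=\sup_{s\ge\tau}f(s)$ and $q_\tau=(\int_\tau^\infty q)^{1/2}$. Both tend to zero as $\tau\uparrow\tau_F$. Let $a_j=2|h||Z_j|$. Subtracting $w_0=0$ and applying (A.1) gives
$$|w_h((\tau,t],z)|\le4E[|U|\{f_\tau+\varpi(|U|)\}]+A_1+A_2,$$
where
$$A_j=E\Big[\Delta_1I(\epsilon_1>\tau)\min\Big\{1,\frac{P_2(|e_2-\epsilon_1|\le a_j)}{S(\epsilon_1)G(\epsilon_1)}\Big\}\Big].$$
The first term accounts for failures that cross $\tau$ or $t$. The other two account for changes in the risk sets.

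To bound $A_1$ and $A_2$, define
$$r_a(s)=\sqrt{S(s-a)}-\sqrt{S(s+a)}=\frac12\int_{s-a}^{s+a}\sqrt q.$$
The Cauchy–Schwarz and Minkowski inequalities give
$$\sup_s r_a(s)\lesssim\sqrt a,\qquad\int_\tau^\infty\sqrt q\,r_a\lesssim aq_\tau.\tag{A.6}$$

*Bound for $A_1$.* Fix $a$, and let $x=P(|e-s|\le a)$ and $y=SG$. Since $y(s-a)\le y(s)+x$, for almost every $s$ with $y(s)>0$ we have
$$\min\Big\{1,\frac x{y(s)}\Big\}\le\frac{2x}{y(s-a)}\le\frac{4r_a(s)}{\sqrt{S(s)}}+2\Big\{1-\frac{G(s+a)}{G(s-a)}\Big\}.$$
Bound the last braces by one on $(\zeta_1-a,\zeta_1]$, and by $\log\{G(s-a)/G(s+a)\}$ to the left of this interval. Their integral over $(-\infty,\zeta_1]$ is then at most $a-2a\log G(\zeta_1)$.

Now take $a=a_1$ and integrate against $f(s)\,ds$ over $(\tau,\zeta_1]$. By (A.6), (A.3) and $E|Z|^2<\infty$,
$$A_1\lesssim|h|(q_\tau+f_\tau).$$

*Bound for $A_2$.* For any $\rho>0$, separating the event $S(\epsilon_1)<\rho|h|$ gives
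$$A_2\le\rho|h|+\int_{s>\tau,\ S(s)\ge\rho|h|}\lambda(s)P(|e_2-s|\le a_2)\,ds.$$
Given $(\zeta_2,Z_2)$, and with $a=a_2$, the probability is at most
$$S(s-a)-S(s+a)+S(s)I(|\zeta_2-s|\le a).$$
Moreover, $S(s-a)-S(s+a)\le r_a(s)\{2\sqrt{S(s)}+r_a(s)\}$ and $\lambda=\sqrt{q/S}$. By (A.6), the conditional integral is bounded by a constant times
$$aq_\tau\big\{1+\sqrt{a/(\rho|h|)}\big\}+af_\tau.$$
Taking expectations gives
$$A_2\lesssim|h|\{\rho+q_\tau(1+\rho^{-1/2})+f_\tau\}.$$

Letting $h\to0$, then $\tau\uparrow\tau_F$, and then $\rho\downarrow0$ proves (A.5). ∎

### A.3 The drift for an arbitrary error law

For any $P$ with $E|Z|<\infty$, define
$$\Gamma(J;b)=E\big[\Delta_1(Z_2-Z_1)I\{e_1(b)\in J,\ e_2(b)\ge e_1(b)\}\big].$$
If $Z_2-Z_1$ is replaced by $I(Z_1\le z)-I(Z_2\le z)$, this expectation becomes $\int_Jy(s;b)\,w(ds,z;b)$. When $|Z|\le L$, the $j$th coordinate of $Z_2-Z_1$ equals $\int_{-L}^L\{I(Z_{1j}\le r)-I(Z_{2j}\le r)\}\,dr$. Hence (A.2) gives
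$$|\Gamma(J;b)|\lesssim\sup_{J'\subset J,\,z}|w(J',z;b)|.\tag{A.7}$$
For unbounded $Z$, the same bound holds when the coordinates in the factor $Z_2-Z_1$ are truncated at $\pm L$.

Now assume (2.1). Put $v=U_1-U_2$ and $m=(\zeta_1+U_1)\wedge(\zeta_2+U_2)$, and let $\epsilon,\epsilon'$ be independent with law $F$. Given the covariates and censoring times, the event in $\Gamma(t;\beta_0+h)$ has probability
$$P\{\epsilon\le(t\wedge m)-U_1,\ \epsilon'\ge\epsilon+v\}.$$
Interchanging the two subjects and subtracting gives
$$\Gamma(t;\beta_0+h)=E\big[(Z_1-Z_2)I(v>0)\{B_1(t\wedge m)+B_2(t\wedge m)\}\big],\tag{A.8}$$
where, with probabilities taken over $\epsilon,\epsilon'$ only,
$$B_1(x)=P(x-U_1<\epsilon\le x-U_2,\ \epsilon'\ge\epsilon-v),$$
$$B_2(x)=P(\epsilon\le x-U_1,\ \epsilon-v\le\epsilon'<\epsilon+v).$$
This identity holds for every $F$.

For the rest of this subsection, let $|Z|\le L$ and let $\tau$ be admissible. Put $\tau_j=\tau+j\delta$, where $\delta>0$ is so small that $\tau_6$ is admissible. This is possible by monotone convergence. Define
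$$\omega(a)=\sup_{x\le\tau_2}P(x-a\le\epsilon\le x).$$

For $h=au$ with $a>0$ and $|u|=1$, put $d_{12}=\{u^\top(Z_1-Z_2)\}_+$ and $g(t;h)=u^\top\Gamma(t;\beta_0+h)$. By (A.8), $g=g_1+g_2$, where
$$g_1(t;h)=E[d_{12}I(m>t)B_1(t)],$$
$$g_2(t;h)=E[d_{12}\{I(m\le t)B_1(m)+B_2(t\wedge m)\}].$$
Both functions are nonnegative, and $g_2$ is nondecreasing in $t$. Since $\int B_1(t)\,dt\le v$ when $v>0$, we also have $\int g_1(t;h)\,dt\lesssim a$.

**Lemma 4.** *There is $a_0>0$ such that (a)–(c) hold for $|h|,|h'|\le a_0$.*

*(a) $\|w_h-w_{h'}\|_\tau\lesssim\omega(|h-h'|)$.*

*(b) If $h\ne0$, then $|h|\lesssim\omega(|h|)\lesssim\sup_{t\le\tau_3}g_1(t;h)\lesssim\|w_h\|_{\tau_3}$.*

*(c) If $F$ has an atom in $(-\infty,\tau_5]$, then $\|w_h\|$ is bounded away from zero for $h\ne0$.*

*(d) For every $a>0$, $\inf_{|h|\ge a}\|w_h\|>0$.*

*Proof.* (a) Put $a=|h-h'|$. Since $y(\tau;\beta_0+h)$ is bounded below, (A.1) bounds the difference at $t\le\tau$ by a constant times
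$$P(|\epsilon_1+U_1-t|\le La)+P(\epsilon_1+U_1\le\tau,\ |e_2+U_2-\epsilon_1-U_1|\le2La).$$
Condition on everything except $\epsilon_1$. Each event confines $\epsilon_1$ to an interval of length at most $4La$ inside $(-\infty,\tau_2]$. This proves (a).

(b) There is $c>0$ such that every unit vector $u$ admits an $x\in[-L,L]$ with
$$P(u^\top Z\le x,\ \zeta>\tau_6)\ge c,\qquad P(u^\top Z\ge x+c,\ \zeta>\tau_6)\ge c.$$
For a single $u$ this follows from admissibility. Since $Z$ is bounded, it persists with a smaller $c$ in a neighborhood of $u$. Compactness of the sphere then makes $c$ uniform.

Restricting subjects 2 and 1 to these two events, respectively, gives
$$g_1(t;au)\ge c^3S(\tau_6)\,P(t-ax-ac<\epsilon\le t-ax),\qquad t\le\tau_6-La.\tag{A.9}$$
An interval of length $a$ is covered by a bounded number of intervals of length $ac$. This gives the middle inequality in (b). The first inequality follows from $F(\tau)>0$ by a similar covering. The last follows from $g_1\le g$ and (A.7).

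(c) In (A.9), choose $t$ so that $t-ax$ is the atom, and apply (A.7).

(d) The definition of $\Gamma$ shows that $g(\infty;au)$ is nondecreasing in $a$. For small $a$, the term $B_2$ gives
$$g(\infty;au)\ge c^3P(\epsilon\le\tau,\ |\epsilon-\epsilon'|<ac)>0,$$
uniformly in $u$. Now apply (A.7). ∎

The next lemma shows that the rescaled drift can be both equicontinuous and non-negligible only if $F$ has a continuous density. We regard $[-\infty,\tau_4]$ as a compact interval, with $w_h(-\infty,z)=0$.

**Lemma 5.** *Let $F$ be continuous on $(-\infty,\tau_5]$, and let $h_n\to0$. Suppose that the functions $t\mapsto\sqrt n\,w_{h_n}(t,z)$ are asymptotically equicontinuous on $[-\infty,\tau_4]$, uniformly in $z$. Then $\sqrt n\,\omega(|h_n|)\to0$, or $F$ has a uniformly continuous density on $(-\infty,\tau_1]$. The same holds along any subsequence.*

*Proof.* Put $a_n=|h_n|$, and suppose that $\sqrt n\,\omega(a_n)$ is bounded away from zero along a subsequence. The hypothesis implies that $\sqrt n\|w_{h_n}\|_{\tau_4}$ is bounded. By (A.7), the Arzelà–Ascoli theorem and Lemma 4(b), we may pass to a further subsequence along which
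$$h_n/a_n\to u,\qquad\sqrt n\,a_n\to\rho<\infty,\qquad\sqrt n\,g(\cdot;h_n)\to g_\infty\ \text{ uniformly on }[-\infty,\tau_4].$$
The limit $g_\infty$ is continuous and vanishes at $-\infty$.

*Step 1: $F$ is Lipschitz.* Suppose that $\rho=0$. Then $\sqrt n\,g_1\to0$ in $L^1(dt)$. Along a further subsequence, $\sqrt n\,g_2\to g_\infty$ almost everywhere on $(-\infty,\tau_4)$.

The functions $\sqrt n\,g_2$ are nonnegative and nondecreasing. Their limit is continuous and vanishes at $-\infty$. The convergence is therefore uniform on $(-\infty,\tau_3]$. Hence $\sqrt n\,g_1\to0$ uniformly there, which contradicts Lemma 4(b).

Thus $\rho>0$, and Lemma 4(b) gives $\omega(a_n)\lesssim n^{-1/2}\lesssim a_n$. Covering any bounded interval by intervals of length $a_n\to0$ shows that $F$ is Lipschitz on $(-\infty,\tau_2]$.

*Step 2: an identity for the density.* Put $f=F'$, $\chi=Sf$ and
$$\sigma(t)=E\big[\{u^\top(Z_1-Z_2)\}_+^2\,I(\zeta_1\wedge\zeta_2>t)\big].$$
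The function $\sigma$ is nonincreasing, and $\sigma(\tau_2)>0$. Let $\mathcal T$ be the set of $t<\tau_2$ at which $F$ is differentiable and $\sigma$ is continuous. It has full Lebesgue measure in $(-\infty,\tau_2)$. By dominated convergence,
$$g_1(t;h_n)/a_n\to\sigma(t)\chi(t),\qquad t\in\mathcal T.\tag{A.10}$$

Let $s<t$ lie in $\mathcal T$, with $2t-s<\tau_2$. Consider the increment of $g_2/a_n$ over $(s,t]$. Since $f$ is bounded, the term containing $B_2$ contributes $O(t-s)$. In the other term, $B_1(m)/v$ equals the average of $\chi$ over $(m-U_1,m-U_2]$, up to $O(a_n)$. Also $v=a_nd_{12}$ when $v>0$, and
$$E[d_{12}^2I(s<m\le t)]\to\sigma(s)-\sigma(t).$$
Every limit point of this other term thus has the form $\{\sigma(s)-\sigma(t)\}\vartheta$. Here $\vartheta$ lies between the infimum and supremum of $\chi$ over $\mathcal T\cap[2s-t,2t-s]$. Combining this with (A.10) gives
$$\sigma(t)\{\chi(t)-\chi(s)\}+\{\sigma(s)-\sigma(t)\}\{\vartheta-\chi(s)\}=\frac{g_\infty(t)-g_\infty(s)}\rho+O(t-s).\tag{A.11}$$

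*Step 3: the density is continuous.* Fix $x<\tau_2$. If $s,t\to x$ from the same side, then $\sigma(s)-\sigma(t)\to0$, and (A.11) gives $\chi(t)-\chi(s)\to0$. So the one-sided limits $\chi(x-)$ and $\chi(x+)$ exist along $\mathcal T$.

Now let $s\uparrow x$ and $t\downarrow x$. Every limit point of $\vartheta$ lies between $\chi(x-)$ and $\chi(x+)$. In the limit, the two terms on the left of (A.11) therefore cannot have opposite signs, and their sum is zero. Since $\sigma(x+)>0$, we obtain $\chi(x-)=\chi(x+)$.

Hence $\chi$, and with it $f$, has a continuous version on $(-\infty,\tau_2)$. Finally, (A.10) and $g_1\le g$ give $\sigma\chi\le g_\infty/\rho$ on $\mathcal T$. Thus this version of $f$ vanishes at $-\infty$, and it is uniformly continuous on $(-\infty,\tau_1]$. ∎

### A.4 Proof of Theorem 1

(a) Lemmas 2(c) and 3(b) give (3.3). Together with the multivariate central limit theorem, they give the Gaussian limit for any asymptotically linear estimator. The windowed version of (3.3) uses Lemmas 2(b) and 3(a) instead.

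We next treat the Gehan estimators, with or without random weights. Put
$$k_0(x)=f(x)S(x)+2\int_{-\infty}^xf^2.$$
For $v>0$, the quantity $\{B_1(m)+B_2(m)\}/v-k_0(\zeta_1\wedge\zeta_2)$ is bounded, and it tends to zero with $|U_1|+|U_2|$. Thus (A.8) gives $|\Gamma(\infty;\beta_0+h)|\lesssim|h|$ and
$$\Gamma(\infty;\beta_0+h)=\Omega h+o(|h|),\qquad\Omega=\tfrac12E[(Z_1-Z_2)^{\otimes2}k_0(\zeta_1\wedge\zeta_2)].$$
We have $k_0(x)>0$ whenever $F(x)>0$, and $P(\Delta=1\mid\zeta,Z)=F(\zeta)$. Hence C1 implies that $\Omega$ is positive definite.

Let $\Gamma_n(b)=n^{-2}\sum_{i,j}\phi_i\phi_j\Delta_i(Z_j-Z_i)I\{e_j(b)\ge e_i(b)\}$. By the variance bound for U-statistics, each coordinate of $\sqrt n\{\Gamma_n(\beta_0+h)-\Gamma_n(\beta_0)\}$ has variance at most a constant times
$$E\big[|Z_1-Z_2|^2\,I(|\epsilon_1-e_2|\le|h||Z_1-Z_2|)\big].$$
This is bounded in $h$ and tends to zero as $h\to0$. Integrating along the segment from $\beta_0$ to $\beta_0+x/\sqrt n$ gives
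$$n\{\mathcal L_n^\phi(\beta_0+x/\sqrt n)-\mathcal L_n^\phi(\beta_0)\}=x^\top\sqrt n\,\Gamma_n(\beta_0)+\tfrac12x^\top\Omega x+r_n(x),$$
where $E|r_n(x)|\to0$ for each $x$ and $E|r_n(x)|\lesssim1+|x|^2$. Replacing $x$ by $x+\xi$ and averaging over $\xi$ gives the same expansion for the smoothed objective, up to a term free of $x$.

The convexity lemma of Hjort and Pollard (1993, Basic Corollary) now applies. It states that if convex random functions equal $x^\top A_n+\frac12x^\top\Omega x+o_p(1)$ at each $x$, with $A_n=O_p(1)$ and $\Omega$ positive definite, then their minimizers equal $-\Omega^{-1}A_n+o_p(1)$. Taking the Hoeffding projection of $\Gamma_n(\beta_0)$, we obtain for both estimators
$$\sqrt n(\hat\beta^\phi-\beta_0)=n^{-1/2}\sum_i\phi_i\ell(O_i)+o_p(1).\tag{A.12}$$
The centered, square-integrable function $\ell$ is the same for unit and random weights.

(b) Let $\tau$ be admissible. There are $0<c_1<c_2$ such that the event $c_1<\sqrt n|\hat\beta-\beta_0|<c_2$ has probability bounded away from zero for large $n$. Tightness and Lemma 1(a) give $\|w(\hat\beta)\|=O_p(n^{-1/2})$. By Lemma 4(c), $F$ has no atom in $(-\infty,\tau_5]$.

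Lemma 2 now shows that
$$\sqrt n\,w(\hat\beta)=W_n(\hat\beta)-W_n(\beta_0)+o_p(1)$$
is asymptotically tight in $\|\cdot\|_{\tau_4}$. Intersect the event above with the event that this process is close to a suitable compact set. This yields deterministic $h_n$ such that, along a subsequence,
$$\sqrt n\,h_n\to x\ne0\qquad\text{and}\qquad\sqrt n\,w_{h_n}\text{ converges uniformly.}\tag{A.13}$$
For large $n$, each $w_{h_n}$ is continuous in $t\le\tau_4$, uniformly in $z$, because $|w(J,z;b)|\le N(J;b)$. The convergent sequence is therefore equicontinuous. By Lemma 4(b), $\sqrt n\,\omega(|h_n|)$ does not tend to zero. Lemma 5 gives the first assertion.

Suppose now that there is no censoring. For $h=au\neq0$, (A.8) gives
$$u^\top\Gamma(\infty;\beta_0+h)\ge E(d_{12})\,P(\epsilon=\epsilon').$$
By C1, $E(d_{12})$ is bounded below over unit vectors $u$. Hence (A.7) and $\|w(\hat\beta)\|=o_p(1)$ force $F$ to be continuous. Every $\tau$ with $0<F(\tau)<1$ is then admissible, so $f$ is uniformly continuous on $(-\infty,\tau]$ for every $\tau<\tau_F$.

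By Lemma 2(c), we can repeat the extraction (A.13) in $\|\cdot\|$. The limit is continuous in $t\in[-\infty,\infty]$. By Lemma 3(a), for $t<\tau_F$ it equals
$$x^\top D(t,z)=-\kappa(t)\operatorname{Cov}\{x^\top Z,I(Z\le z)\}.$$
The covariance is nonzero for some $z$, since $x^\top Z$ is not constant. Thus $\kappa$ has a finite limit at $\tau_F$. It follows that $\int q<\infty$ and that $f$ has a limit at $\tau_F$.

This limit is zero. If $\tau_F=\infty$, this follows from integrability of $f$. If $\tau_F<\infty$, a positive limit would make $q(t)$ comparable to $1/(\tau_F-t)$, which is not integrable. Hence $F\in\mathcal F$. ∎

### A.5 Proof of Theorem 2

If $N_n(J;b)\le\eta$, then
$$|W_n(J,z;b)|\le\sqrt n\,N_n(J;b)\le N_n(J;b)^{1/8}.$$
For the other intervals, use Lemma 1(a) and $w_0=0$. This gives $H_n(\tilde\beta)\le H_n(\beta_0)=O_p(1)$.

Put $\tilde h=\tilde\beta-\beta_0$. A second application of Lemma 1(a) gives
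$$\sup_{J,z}\frac{\sqrt n\,|w_{\tilde h}(J,z)|}{\{N(J;\beta_0+\tilde h)\vee\eta\}^{1/8}}=O_p(1).\tag{A.14}$$
In particular, $\|w_{\tilde h}\|=O_p(n^{-1/2})$. Lemma 4(d) gives $\tilde h=o_p(1)$. Lemma 4(b) then gives
$$|\tilde h|+\omega(|\tilde h|)I(\tilde h\ne0)=O_p(n^{-1/2}).$$

Define the deterministic functions $D_{n,j}=n^{1/4}w(\beta_0+n^{-1/4}\iota_j)$. By Lemmas 1(a) and 4(a),
$$\|\hat D_j-D_{n,j}\|_\tau=O_p(n^{-1/4}).\tag{A.15}$$
There are three cases.

*Case 1: $F$ has an atom in $(-\infty,\tau_5]$.* By Lemma 4(c), $\tilde\beta=\beta_0$ with probability tending to one. Take $\theta_n=0$.

*Case 2: there is no such atom, and $F$ has a uniformly continuous density on $(-\infty,\tau_1]$.* Lemma 3(a) gives $D_n\to D$ in $\|\cdot\|_\tau$. Lemmas 2(b) and 3(a), together with (A.15), give the expansion with $\theta_n=\sqrt n\,\tilde h$.

*Case 3: neither of the above holds.* Choose $\delta_n\to0$ with $P(|\tilde h|\le\delta_n)\to1$. For $R>0$, let $\mathcal K_n$ be the set of $h$ with $|h|\le\delta_n$ for which the left side of (A.14), evaluated at $h$, is at most $R$. By (A.14), $\liminf_nP(\tilde h\in\mathcal K_n)$ is arbitrarily close to one when $R$ is large.

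The mass $N(J;\beta_0+h)$ is at most the $F$-mass of the $L|h|$-enlargement of $J$. Since $F$ is continuous on $[-\infty,\tau_5]$, every sequence $h_n\in\mathcal K_n$ satisfies the hypothesis of Lemma 5. The second alternative of that lemma is excluded in the present case. Therefore
$$\sup_{h\in\mathcal K_n}\sqrt n\,\omega(|h|)\to0.$$
Lemma 4(a) now gives $\sqrt n\|w_{\tilde h}\|_\tau=o_p(1)$, and Lemma 2(b) gives the expansion with $\theta_n=0$.

In all cases, weak convergence follows from Lemma 2(a). If $F$ has no uniformly continuous density on $(-\infty,\tau]$, then Case 2 does not occur. ∎

### A.6 Proof of Theorem 3

The thresholds $\log n$ are exceeded with vanishing probability under the null, by Theorems 1 and 2. It suffices to show that every subsequence has a further subsequence along which $(V_0,\dots,V_K)$ converges to i.i.d. variables with a continuous law. The limiting rank of $V_0$ is then uniform. We use two observations.

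First, on an admissible window, $W_\infty$ lies in any given space of dimension at most $p$ with probability zero. To see this, note that the law of $Z$ given $\zeta>\tau$ has at least $p+1$ support points. Orthant indicators span a dense subspace of its $L^2$ space. Hence there are $z_1,\dots,z_p$ such that $1,I(Z\le z_1),\dots,I(Z\le z_p)$ are linearly independent under this law. They remain independent given $\zeta\ge s$, for every $s\le\tau$. Take two disjoint intervals $J_1,J_2\subset(-\infty,\tau]$ of positive $F$-mass. By (3.1), the $2p$ increments $W_\infty(J_i,z_j)$ have a nonsingular covariance matrix, which proves the claim.

Second, let $Y$ be a centered Gaussian element of a separable Banach space. Let $\Phi\ge0$ be convex and continuous, with $\Phi(0)=0$. Gaussian measures are log-concave (Borell 1974), and a centered one gives positive mass to every ball about zero. Hence $r\mapsto P\{\Phi(Y)\le r\}$ is positive and log-concave on $(0,\infty)$, and so continuous there. The law of $\Phi(Y)$ is therefore continuous if $P\{\Phi(Y)=0\}=0$.

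(a) Apply (3.3) and (A.12) with and without random weights, and use Lemma 2(c). The observed process and the $K$ perturbed differences converge jointly to independent copies of the Gaussian limit in Theorem 1(a).

This limit is not degenerate. Indeed, let $\tau_*=\inf\{t:F(t)>0\}$. By C1, the law of $Z$ given $\zeta>\tau_*$ is not carried by a hyperplane. So every $\tau>\tau_*$ close enough to $\tau_*$ is admissible. By the first observation, $W_\infty$ on this window almost surely lies outside the span of the components of $D$. The second observation, with $\Phi=\|\cdot\|$, completes the proof.

(b) Put $\Phi_n(x)=\min_{|\theta|\le\log n}\|x-\theta^\top D_n\|_\tau$. These functions are deterministic, convex and 1-Lipschitz, and they vanish at zero. By (A.15),
$$\sup_x|\hat\Phi(x)-\Phi_n(x)|=O_p(n^{-1/4}\log n).$$

In Case 2 of Appendix A.5, apply (A.9) at a point $t<\tau$ with $f(t)>0$. By (A.7) and Lemma 3(a), $\|u^\top D\|_\tau>0$ for every unit vector $u$. The components of $D$ are thus linearly independent. Since $D_n\to D$, the functions $\Phi_n$ converge uniformly on bounded sets to the distance from their span. This distance is unchanged by adding $\theta_n^\top D$.

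In Cases 1 and 3, $\theta_n=0$. Hence in every case
$$V_0=\Phi_n\{W_n(\beta_0)\}+o_p(1),\qquad V_l=\Phi_n\{W_n^\phi(\beta_0)-W_n(\beta_0)\}+o_p(1).\tag{A.16}$$
The second relation follows from Lemma 2(b) in Cases 2 and 3, and from $\tilde\beta=\beta_0$ in Case 1.

Let $\mathcal E$ be the support of $W_\infty$, which is a separable closed linear space. By a diagonal argument, every subsequence has a further subsequence along which $\Phi_n$ converges pointwise on $\mathcal E$. The limit $\Phi$ is convex and 1-Lipschitz. By Lemma 2(a) and the extended continuous mapping theorem, $(V_0,\dots,V_K)$ converges along it to independent copies of $\Phi(W_\infty)$.

Let $E_0$ be the span of the zeros of $\Phi$. Its dimension is at most $p$. Otherwise, $p+1$ linearly independent vectors would be approximated arbitrarily well by vectors in the span of $D_{n,1},\dots,D_{n,p}$. This is impossible, because linear independence is an open condition. The two observations now show that $\Phi(W_\infty)$ has a continuous law.

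(c) The alternatives are contiguous, so (A.16) remains valid under them. By Le Cam's third lemma, the limit of $W_n(\beta_0)$ is shifted by $a\gamma_k\in\mathcal E$. The perturbed differences are not shifted, since their linear terms are uncorrelated with $k(O)$.

If $\gamma_k\notin E_0$, then $\Phi(\gamma_k)>0$. For $a\ge1$, convexity and the Lipschitz property give
$$\Phi(W_\infty+a\gamma_k)\ge a\Phi(\gamma_k)-\|W_\infty\|_\tau.$$
The right side tends to infinity with $a$, while the limits of $V_1,\dots,V_K$ are unchanged. This proves the power statement. If $F\in\mathcal F$, Case 2 applies, and $\Phi$ is the distance from the span of the components of $D$ along the whole sequence. ∎

### A.7 Proof of Theorem 4

By Lemma 1(a), uniformly in $P$ and $b$,
$$H_n(b)\ge\|W_n(b)\|\ge\sqrt n\,\varrho(P)-O_p(1).$$
This proves the first assertion.

If $P$ is compatible, then $w(b)=0$ at the corresponding coefficient, so $\varrho(P)=0$. Conversely, suppose that $\|w(b_n)\|\to0$. The truncated form of (A.7) and $E|Z|<\infty$ give $\Gamma(\infty;b_n)\to0$.

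Suppose that $|b_n|\to\infty$ and $b_n/|b_n|\to u$ along a subsequence. Dominated convergence then gives
$$|b_n|^{-1}b_n^\top\Gamma(\infty;b_n)\to E[\Delta_1\{u^\top(Z_2-Z_1)\}_+].$$
The limit is positive by C1, which is a contradiction. We may therefore assume that $b_n\to b$.

Fix $(t,z)$. On $\{\Delta=1\}$, the residual $e(b)$ almost surely differs from $t$, avoids the atoms of its own law, and satisfies $y(e(b);b)>0$. By (A.1) and bounded convergence, $w(t,z;b_n)\to w(t,z;b)$. Hence $w(b)=0$.

Put $\Lambda(ds)=N(ds;b)/y(s;b)$, which is a measure without atoms. Since orthants determine finite measures, $w(b)=0$ implies that almost surely, for all $t$,
$$P\{\Delta=1,\ e(b)\le t\mid Z\}=\int_{(-\infty,t]}P\{e(b)\ge s\mid Z\}\,\Lambda(ds).$$
Thus the cause-specific failure hazard of the residual does not depend on $Z$.

We finish with the construction of Tsiatis (1975). Given $Z$, let $\zeta$ have the cause-specific censoring hazard of $(e(b),\Delta)$. Independently of $(\zeta,Z)$, let $\epsilon$ have survival function $\exp\{-\Lambda((-\infty,t])\}$. In both laws, place any remaining mass at $+\infty$.

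The pair $(\epsilon\wedge\zeta,I(\epsilon\le\zeta))$ has the same conditional cause-specific hazards as $(e(b),\Delta)$. These hazards determine the conditional law given $Z$. Hence $P$ is compatible. ∎
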